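\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ED}{\mathbf{E}^{\Delta}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\forces}{\rightsquigarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Completing the family of neighborhood contingency logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

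\begin{document}
\maketitle

\begin{abstract}
Fan axiomatized the contingency logics of ten out of sixteen classes of neighborhood frames and left the other six open. We settle these six, as part of a classification of the $64$ classes defined by combinations of six frame properties: closure under supersets, intersections and complements, containing the unit, and the conditions for the modal axioms D and T. Each class has a finite Hilbert system that is sound and strongly complete. For $60$ combinations, modus ponens and replacement of equivalents are the only rules needed. The other four consist of closure under intersections, with or without the unit and D. For them, these two rules do not suffice with any set of axioms in boundedly many variables. Our finite systems for these four classes use additional rules, which apply to theorems and have no side conditions.
\end{abstract}

\noindent Keywords: contingency logic, neighborhood semantics, finite axiomatizability, admissible rule, closure under intersections

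\section{Introduction}

Contingency logic has a single modal primitive $\Delta$, which says of a proposition that either it or its negation is necessary~\cite{MR66}. The operator does not record which of the two is necessary, and a completeness proof has to supply this information. Under Kripke semantics this was done by Humberstone~\cite{Humberstone95} and Kuhn~\cite{Kuhn95}, and for many further frame classes in~\cite{Zolin99,FWvD15}.

Fan and van Ditmarsch~\cite{FvD15} interpreted the language on neighborhood frames and axiomatized the logic of all such frames. Answering questions from~\cite{BvDH17}, Fan~\cite{Fan19} adapted Kuhn's construction to monotone and regular frames. He considered the $16$ combinations of closure under supersets $(m)$, closure under intersections $(c)$, containing the unit $(n)$ and closure under complements $(z)$, and axiomatized ten of the resulting logics. For the four combinations containing both $(m)$ and $(z)$ he conjectured axiomatizations. For the logics $\mathbf{EC}^\Delta$ of the $(c)$-frames and $\mathbf{ECN}^\Delta$ of the $(cn)$-frames he proposed no candidate. We are not aware of a later solution. The neighborhood systems of~\cite{Fan23} are for a richer, bimodal language. The general methods for bundled modalities in~\cite{Fan25,DY26} rest on almost-definability schemas and on convex neighborhoods generated by Kripke models, respectively.

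We solve all six cases, and we also allow the properties $(d)$ and $(t)$ that correspond to the modal axioms D and T. The main result, Thm.~\ref{thm.main}, gives a finite, sound and strongly complete system for each of the $64$ combinations. It also determines when modus ponens and replacement of equivalents suffice as the rules of such a system. They do in $60$ cases, which follow from known results and familiar methods and include Fan's conjecture. Most of the paper concerns the other four: $(c)$, $(cn)$, $(cd)$ and $(cnd)$.

For these four classes, axioms in boundedly many variables are never enough. This remains so if we add rules in boundedly many variables that preserve global truth in the models of the class. Nevertheless, $\mathbf{EC}^\Delta$ is obtained from the minimal system by adding one axiom and one rule, and the other three logics need little more. Two ideas are involved. The first is a counterpart of Kuhn's test for necessity that does not need monotonicity: we treat $\phi$ as necessary if
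$$\Delta\phi\land\big(\Delta\psi\to\Delta(\phi\land\psi)\vee\Delta(\phi\land\neg\psi)\big)$$
holds for every $\psi$. Such a quantifier is usually handled by a rule with a fresh variable, in the style of Gabbay~\cite{Gabbay81,Venema93}. The second idea is that, under a hypothesis $\theta$, the formula $\Delta\Delta\theta$ can do the work of the fresh variable. As a result, our rules are closed under uniform substitution.

Sec.~\ref{sec.prelim} presents the systems and states the main theorem. Sec.~\ref{sec.without} shows what can and cannot be done with the usual rules. Sec.~\ref{sec.with} proves soundness and completeness of the four systems with additional rules. Sec.~\ref{sec.reflection} explains what the premises of these rules express, and Sec.~\ref{sec.concl} lists some open questions.

\section{Preliminaries}\label{sec.prelim}

Let $\mathbf{P}$ be a countably infinite set of propositional variables. Formulas are given by
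$$\phi::=p\in\mathbf{P}\mid\neg\phi\mid\phi\land\phi\mid\Delta\phi.$$
We write $\nabla$ for $\neg\Delta$ and $\top$ for a fixed propositional tautology in one variable. The \emph{depth} of a formula is the maximal nesting of $\Delta$ in it.

A \emph{frame} is a pair $\lr{S,N}$ with $S\neq\emptyset$ and $N:S\to\mathcal{P}(\mathcal{P}(S))$. A \emph{model} $\M=\lr{S,N,V}$ adds a valuation $V:\mathbf{P}\to\mathcal{P}(S)$. Variables and Boolean connectives are interpreted as usual, $\phi^\M$ is the set of states at which $\phi$ is true, and
$$\M,s\vDash\Delta\phi\iff\phi^\M\in N(s)\text{ or }S\setminus\phi^\M\in N(s).$$
A formula $\phi$ is \emph{globally true} in $\M$ if $\phi^\M=S$. It is \emph{valid} on a class $\K$ of frames, written $\K\vDash\phi$, if it is globally true in all models on frames in $\K$.

\begin{definition}[Frame properties]
A frame has one of the following properties if the stated condition holds for all $s\in S$ and $X,Y\subseteq S$.
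\[
\begin{array}{ll}
(m)& X\in N(s)\text{ and }X\subseteq Y\text{ imply }Y\in N(s)\\
(c)& X,Y\in N(s)\text{ implies }X\cap Y\in N(s)\\
(n)& S\in N(s)\\
(z)& X\in N(s)\text{ implies }S\setminus X\in N(s)\\
(d)& X\in N(s)\text{ implies }S\setminus X\notin N(s)\\
(t)& X\in N(s)\text{ implies }s\in X
\end{array}
\]
For $\Pi\subseteq\{m,c,n,z,d,t\}$, which we write as a string, $\F_\Pi$ is the class of frames with all properties in $\Pi$. Models on these frames are \emph{$\Pi$-models}. We call $\Pi$ \emph{exceptional} if it is one of $c$, $cn$, $cd$, $cnd$.\footnote{Different combinations may define the same class. Some, such as $nzd$, define the empty class, whose logic is inconsistent.}
\end{definition}

A \emph{rule} consists of finitely many premises and a conclusion, and an \emph{axiom} is a rule without premises. Every substitution instance of a rule may be used, so side conditions are excluded. Greek letters in displayed rules stand for distinct variables. The minimal system $\ED$ consists of a finite axiomatization of classical propositional logic with modus ponens, together with
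$$\Delta\text{Equ}\quad\Delta\phi\lra\Delta\neg\phi\qquad\qquad\text{RE}\Delta\quad\dfrac{\phi\lra\psi}{\Delta\phi\lra\Delta\psi}.$$
A \emph{system} is obtained by adding a set of rules to $\ED$. It is \emph{finite} if this set is finite, and \emph{standard} if this set contains only axioms. Rules serve to generate theorems, and $\Gamma\vdash\phi$ means that $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$. A system is \emph{strongly complete} for $\K$ if every consistent set is true at some state of a model on a frame in $\K$.

We distinguish two kinds of soundness. A rule is \emph{sound} for $\K$ if each of its instances whose premises are valid on $\K$ has a conclusion valid on $\K$. It is \emph{model-sound} for $\K$ if, in each model on a frame in $\K$, global truth of the premises implies global truth of the conclusion. A substitution can be simulated by a change of valuation, so model-soundness passes to instances and implies soundness. For axioms, both notions amount to validity. The rules of $\ED$ are model-sound for every class.

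The following is the part of the earlier completeness results that we use.

\begin{fact}[\cite{FvD15,Fan19}]\label{fact.known}
Let $\Pi$ be one of $\emptyset$, $n$, $m$, $mn$, $mc$, $mcn$. Add to $\ED$ those of the following axioms whose letter occurs in $\Pi$.
\[
\begin{array}{ll}
\Delta\mathrm{M}&\Delta\phi\to\Delta(\phi\vee\psi)\vee\Delta(\neg\phi\vee\chi)\\
\Delta\mathrm{C}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)\\
\Delta\mathrm{N}&\Delta\top
\end{array}
\]
The resulting system is sound and strongly complete for $\F_\Pi$.
\end{fact}

The axiom $\Delta$C is not valid on $\F_{cn}$~\cite{Fan19}. To state our replacements for it, we use three abbreviations:
\begin{align*}
\boxdot_\psi\phi&:=\Delta\phi\land\big(\Delta\psi\to\Delta(\phi\land\psi)\vee\Delta(\phi\land\neg\psi)\big),\\
\mathrm{O}_\psi\phi&:=\big(\Delta\psi\lra\Delta(\psi\land\neg\phi)\big),\\
\theta\forces\phi&:=\big(\theta\to\boxdot_{\Delta\Delta\theta}\,\phi\big).
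\end{align*}
The first uses $\psi$ to test whether $\phi$ behaves like a neighborhood. The second uses $\psi$ to test whether $\phi$ behaves like the empty set. The new axiom and rules are as follows.
\[
\begin{array}{ll}
\Delta\text{W}&\Delta\phi\to(\boxdot_\psi\phi)\vee(\boxdot_\chi\neg\phi)\\[2mm]
\text{RC}&\dfrac{\theta\forces\phi\qquad\theta\forces\psi}{\theta\to\boxdot_\chi(\phi\land\psi)}\\[5mm]
\text{RD}&\dfrac{\theta\forces\phi\qquad\theta\forces\neg\phi}{\theta\to\mathrm{O}_\chi\phi\vee\mathrm{O}_\xi\neg\phi}\\[5mm]
\text{RP}&\dfrac{\theta\forces\phi\qquad\theta\forces(\psi\land\neg\phi)}{\theta\to\mathrm{O}_\chi\phi\vee\mathrm{O}_\xi(\psi\land\neg\phi)}
\end{array}
\]
They yield one finite system for each exceptional combination.
\[
\begin{array}{|l|l|}
\hline
\text{system}&\text{frame class}\\
\hline
\HH_c=\ED+\Delta\text{W}+\text{RC}&\F_c\\
\HH_{cn}=\HH_c+\Delta\text{N}&\F_{cn}\\
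\HH_{cd}=\HH_c+\text{RD}&\F_{cd}\\
\HH_{cnd}=\HH_{cn}+\text{RP}&\F_{cnd}\\
\hline
\end{array}
\]

\begin{theorem}[Main theorem]\label{thm.main}
Let $\Pi\subseteq\{m,c,n,z,d,t\}$.
\begin{itemize}
\item[(i)] If $\Pi$ is not exceptional, then some finite standard system is sound and strongly complete for $\F_\Pi$.
\item[(ii)] If $\Pi$ is exceptional, then no system whose added rules are model-sound for $\F_\Pi$ and have a bounded number of variables proves all formulas valid on $\F_\Pi$. In particular, no finite standard system is sound and complete for $\F_\Pi$.
\item[(iii)] If $\Pi$ is exceptional, then the finite system $\HH_\Pi$ is sound and strongly complete for $\F_\Pi$.
\end{itemize}
\end{theorem}

We also need an infinite sequence of axioms. Put $\phi^1=\phi$ and $\phi^0=\neg\phi$, and for $k\geq1$ let
$$\Delta\text{C}_k\qquad\bigwedge_{i=1}^k\Delta p_i\to\bigvee_{e\in\{0,1\}^k}\ \bigwedge_{\emptyset\neq J\subseteq\{1,\dots,k\}}\Delta\Big(\bigwedge_{i\in J}p_i^{e_i}\Big).$$

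\begin{proposition}\label{prop.valid}\
\begin{itemize}
\item[(i)] If $\M$ is a $c$-model and $\phi^\M\in N(s)$, then $\M,s\vDash\boxdot_\psi\phi$ for every $\psi$.
\item[(ii)] $\F_c\vDash\Delta\mathrm{W}$.
\item[(iii)] $\F_c\vDash\Delta\mathrm{C}_k$ for every $k\geq1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Clearly $\Delta\phi$ is true at $s$. If $\Delta\psi$ is true at $s$, then $\psi^\M$ or $(\neg\psi)^\M$ is in $N(s)$. By $(c)$, so is $(\phi\land\psi)^\M$ or $(\phi\land\neg\psi)^\M$.

(ii) If $\Delta\phi$ is true at $s$, then (i) applies to $\phi$ or to $\neg\phi$.

(iii) If all $\Delta p_i$ are true at $s$, choose $e_i$ with $(p_i^{e_i})^\M\in N(s)$. By $(c)$, the disjunct for $e$ is true at $s$.
\end{proof}

All our canonical models follow one pattern. Let $\Lambda$ be a consistent system. A set $S$ of maximal $\Lambda$-consistent sets is \emph{full} if every consistent formula belongs to a member of $S$. Given such an $S$, the \emph{proof set} of $\phi$ is $|\phi|=\{s\in S\mid\phi\in s\}$. By fullness, $|\phi|\subseteq|\psi|$ iff $\vdash\phi\to\psi$. Hence, by RE$\Delta$, formulas with the same proof set may be interchanged inside any formula.

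\begin{lemma}\label{lem.truth}
Let $S$ be full and $V(p)=|p|$. Suppose that $N:S\to\mathcal{P}(\mathcal{P}(S))$ satisfies
\begin{equation}\tag{$*$}
\Delta\phi\in s\iff|\phi|\in N(s)\text{ or }|\neg\phi|\in N(s)
\end{equation}
for all $s$ and $\phi$. Then in $\M=\lr{S,N,V}$ we have $\phi^\M=|\phi|$ for all $\phi$.
\end{lemma}

\begin{proof}
Induction on $\phi$. Since $|\neg\phi|=S\setminus|\phi|$, the step for $\Delta$ is exactly $(*)$.
\end{proof}

\section{Systems excluding RC}\label{sec.without}

\subsection{The non-exceptional classes}

Necessity is definable from $\Delta$ on models with $(z)$ or $(t)$~\cite{FvD15}, so there one can translate the usual modal axioms. For $(z)$, this recipe is already pointed out in~\cite{Fan19}. Let $L\phi$ be $\Delta\phi$ if $z\in\Pi$, and $\phi\land\Delta\phi$ otherwise. Let $\mathbf{L}_\Pi$ extend $\ED$ by the following axioms, one for each member of $\Pi$.
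\[
\begin{array}{llllll}
m:&L(\phi\land\psi)\to L\phi&\quad c:&L\phi\land L\psi\to L(\phi\land\psi)&\quad n:&L\top\\
z:&L\phi\to L\neg\phi&\quad d:&L\phi\to\neg L\neg\phi&\quad t:&L\phi\to\phi
\end{array}
\]

\begin{theorem}\label{thm.zt}
If $z\in\Pi$ or $t\in\Pi$, then $\mathbf{L}_\Pi$ is sound and strongly complete for $\F_\Pi$.
\end{theorem}

\begin{proof}
In a $\Pi$-model, $L\phi$ is true at $s$ iff $\phi^\M\in N(s)$. This gives soundness.

For completeness we may assume that $\mathbf{L}_\Pi$ is consistent. Let $S$ consist of all maximal consistent sets, and put $N_0(s)=\{|\phi|\mid L\phi\in s\}$. Then $|\phi|\in N_0(s)$ iff $L\phi\in s$. As $\ED$ proves $\Delta\phi\lra L\phi\vee L\neg\phi$, the function $N_0$ satisfies $(*)$. It has each property in $\Pi\setminus\{m\}$ by the corresponding axiom. If $m\notin\Pi$, Lemma~\ref{lem.truth} finishes the proof.

If $m\in\Pi$, let $N(s)$ be the closure of $N_0(s)$ under supersets. By the axiom for $m$, this adds no proof sets, so $(*)$ still holds. Properties $(c)$, $(n)$ and $(t)$ clearly pass from $N_0$ to $N$. Suppose $X,S\setminus X\in N(s)$, and take $|\phi|\in N_0(s)$ with $|\phi|\subseteq X$. Then $|\neg\phi|\supseteq S\setminus X$ lies in $N(s)$, hence in $N_0(s)$. So $(d)$ passes to $N$ as well. Finally, suppose $N_0$ has $(z)$. If $N_0(s)$ is nonempty, it contains $S$ and therefore $\emptyset$. Thus $N(s)$ is $\emptyset$ or $\mathcal{P}(S)$, and $N$ has $(z)$. Now apply Lemma~\ref{lem.truth} to $N$.
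\end{proof}

\begin{remark}
For $\Pi=mz,mcz,mnz,mcnz$, the system $\mathbf{L}_\Pi$ amounts to $\ED$ with $\Delta(\phi\land\psi)\to\Delta\phi$, plus $\Delta$C and $\Delta$N as appropriate. These are the systems conjectured in~\cite{Fan19}. They give only two logics: in an $mz$-frame each $N(s)$ is $\emptyset$ or $\mathcal{P}(S)$, so $(c)$ holds automatically.
\end{remark}

The remaining non-exceptional combinations are those of Fact~\ref{fact.known}, with or without $d$. The next result therefore completes the proof of Thm.~\ref{thm.main}(i).

\begin{theorem}
For each $\Pi$ in Fact~\ref{fact.known}, the system given there is also sound and strongly complete for $\F_{\Pi\cup\{d\}}$.
\end{theorem}

\begin{proof}
Soundness is immediate. Given a $\Pi$-model $\lr{S,N,V}$, put
$$N'(s)=\{X\in N(s)\mid s\in X\text{ or }S\setminus X\notin N(s)\}.$$
This removes exactly one member of each complementary pair contained in $N(s)$. So $N'$ has $(d)$, and replacing $N$ by $N'$ changes no truth sets. It remains to see that $N'$ has the properties in $\Pi$.

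Property $(n)$ is preserved because $s\in S$. Suppose $N$ has $(m)$, and let $X\in N'(s)$ and $X\subseteq Y$. Then $Y\in N(s)$. If also $S\setminus Y\in N(s)$, then $S\setminus X\in N(s)$, so $s\in X\subseteq Y$. Hence $Y\in N'(s)$. If $c\in\Pi$, then also $m\in\Pi$. In that case either $N(s)$ contains no complementary pair and $N'(s)=N(s)$, or $N(s)=\mathcal{P}(S)$ and $N'(s)=\{X\mid s\in X\}$. Both families are closed under intersections.
\end{proof}

\subsection{The exceptional classes}

We first give infinite standard systems for $\mathbf{EC}^\Delta$ and $\mathbf{ECN}^\Delta$. As in~\cite{Humberstone95}, the task is to label each noncontingent formula as necessary or impossible. Here the labeling comes from K\"onig's lemma.

\begin{theorem}\label{thm.infinite}
The system $\ED+\{\Delta\mathrm{C}_k\mid k\geq1\}$ is sound and strongly complete for $\F_c$. Its extension by $\Delta\mathrm{N}$ is sound and strongly complete for $\F_{cn}$.
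\end{theorem}

\begin{proof}
Soundness follows from Prop.~\ref{prop.valid}(iii). Let $S$ consist of all maximal consistent sets, and let $s\in S$. If $s$ contains no formula $\Delta\phi$, put $N(s)=\emptyset$. Otherwise let $\phi_1,\phi_2,\dots$ list all $\phi$ with $\Delta\phi\in s$. Call $e\in\{0,1\}^k$ \emph{good} if $\Delta(\bigwedge_{i\in J}\phi_i^{e_i})\in s$ for all nonempty $J\subseteq\{1,\dots,k\}$. Initial segments of good sequences are good, and $\Delta\text{C}_k$ provides a good sequence of length $k$. By K\"onig's lemma there is an infinite sequence $e$ whose finite initial segments are all good.

Let $N(s)$ consist of the sets $|\bigwedge_{i\in J}\phi_i^{e_i}|$ for finite nonempty $J$, together with $S$ if $\Delta\top\in s$. Then $N$ has $(c)$, and it has $(n)$ in the presence of $\Delta$N. Each member of $N(s)$ is $|\psi|$ for some $\psi$ with $\Delta\psi\in s$. With $\Delta$Equ, this gives $(*)$ from right to left. Singletons $J$ give the converse. Now apply Lemma~\ref{lem.truth}.
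\end{proof}

For the lower bound we use a familiar strategy from equational logic: we find a structure that refutes a valid formula, but looks like an intended structure to formulas with few variables.

\begin{definition}
Let $k\geq2$ and $S_k=\{0,1\}^k$. Let $\mathcal{F}_k$ be the frame on $S_k$ in which every state has the set of neighborhoods
$$D_k=\{X\subseteq S_k\mid\text{neither }X\text{ nor }S_k\setminus X\text{ is a singleton}\}.$$
For distinct $a,b\in S_k$, let $\mathcal{G}_k^{ab}$ be the frame on $S_k$ in which every state has the set of neighborhoods
$$N^{ab}=\{X\subseteq S_k\mid a,b\in X\text{ and }S_k\setminus X\text{ is not a singleton}\}.$$
\end{definition}

Each $\mathcal{G}_k^{ab}$ clearly has $(n)$ and $(d)$. It has $(c)$ because a union of two sets can be a singleton only if one of them is.

\begin{lemma}\label{lem.few}
Let $V$ be a valuation on $S_k$, and let $P_0$ be a set of fewer than $k$ variables. There are distinct $a,b\in S_k$ such that every formula over $P_0$ has the same truth set in $\lr{\mathcal{F}_k,V}$ and in $\lr{\mathcal{G}_k^{ab},V}$.
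\end{lemma}

\begin{proof}
As $S_k$ has $2^k$ elements, two distinct states $a,b$ satisfy the same variables from $P_0$. We show by induction that each formula over $P_0$ has the same truth set in the two models, and that this set contains both or neither of $a,b$.

Only the case $\Delta\phi$ needs an argument. Let $X$ be the common truth set of $\phi$ or its complement, whichever contains $a$ and $b$. Since $D_k$ is closed under complements, $\Delta\phi$ is true at a state of the first model iff $X\in D_k$. Since $S_k\setminus X\notin N^{ab}$, it is true at a state of the second iff $X\in N^{ab}$. As $X$ is not a singleton, both conditions say that $S_k\setminus X$ is not a singleton. So the truth set of $\Delta\phi$ is $S_k$ in both models or $\emptyset$ in both.
\end{proof}

\begin{theorem}\label{thm.lower}
Let $k\geq2$, and let $\K\subseteq\F_c$ contain all the frames $\mathcal{G}_k^{ab}$. Then $\Delta\mathrm{C}_k$ is valid on $\K$, but it is not a theorem of any system whose added rules are model-sound for $\K$ and have fewer than $k$ variables each.
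\end{theorem}

\begin{proof}
Validity is Prop.~\ref{prop.valid}(iii). By Lemma~\ref{lem.few}, a rule with fewer than $k$ variables that is model-sound for $\K$ is model-sound for $\{\mathcal{F}_k\}$. Hence all theorems of the system are valid on $\mathcal{F}_k$.

Now put $V(p_i)=\{e\in S_k\mid e_i=1\}$. This set and its complement have $2^{k-1}\geq2$ elements each, so all $\Delta p_i$ are true in $\lr{\mathcal{F}_k,V}$. For every $e$, the truth set of $\bigwedge_{i=1}^kp_i^{e_i}$ is $\{e\}$, so $\Delta(\bigwedge_{i=1}^kp_i^{e_i})$ is false. Thus $\mathcal{F}_k$ refutes $\Delta\text{C}_k$.
\end{proof}

If $\Pi$ is exceptional, then $\F_\Pi$ satisfies the hypothesis for every $k\geq2$. This proves Thm.~\ref{thm.main}(ii).

\begin{remark}\label{rem.45}
Thm.~\ref{thm.lower} shows that, for $k\geq2$, the axiom $\Delta\text{C}_k$ does not follow from its predecessors, even with $\Delta$N. The theorem also applies beyond our $64$ classes. The neighborhood function of $\mathcal{G}_k^{ab}$ is constant and contains the unit. So this frame satisfies the conditions for the modal axioms 4 and 5:
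\[
\begin{array}{ll}
(4)&X\in N(s)\text{ implies }\{u\mid X\in N(u)\}\in N(s),\\
(5)&X\notin N(s)\text{ implies }\{u\mid X\notin N(u)\}\in N(s).
\end{array}
\]
Hence Thm.~\ref{thm.main}(ii) remains true if either or both are added to an exceptional $\Pi$.
\end{remark}

\section{Systems including RC}\label{sec.with}

This section proves Thm.~\ref{thm.main}(iii). Fix an exceptional $\Pi$. Validity and satisfiability refer to $\F_\Pi$ throughout.

\subsection{Soundness}

By Thm.~\ref{thm.main}(ii), the rules of a complete finite system cannot all be model-sound. We therefore work in one model that is large enough to decide validity.

Interpret $\Box\phi$ at $s$ by $\phi^\M\in N(s)$, and read $\Delta\phi$ as $\Box\phi\vee\Box\neg\phi$. Consider the classical modal logic with the axiom $\Box\phi\land\Box\psi\to\Box(\phi\land\psi)$, together with $\Box\top$ if $n\in\Pi$ and $\Box\phi\to\neg\Box\neg\phi$ if $d\in\Pi$. This logic is sound for $\F_\Pi$. Let $\U=\lr{S,N,V}$ be its smallest canonical model~\cite[Chap.~9]{Chellas80}. The states are the maximal consistent sets of this logic, $N(s)=\{|\phi|\mid\Box\phi\in s\}$, and a formula is true at $s$ iff it belongs to $s$. The axioms directly give $N$ the properties in $\Pi$. Finitely satisfiable sets are consistent, so we have the following.

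\begin{fact}\label{fact.U}
$\U$ is a $\Pi$-model, and every finitely satisfiable set of formulas is true at some state of $\U$.
\end{fact}

Write $[\phi]$ for $\phi^\U$. Thus $\phi$ is valid iff $[\phi]=S$. For $j\geq0$, let $\A_j$ consist of the sets $[\phi]$ with $\phi$ a $\Delta$-formula of depth at most $j$, and let $\A_{-1}=\{\emptyset,S\}$. These form an increasing chain of Boolean algebras of subsets of $S$. Put $N_j(s)=N(s)\cap\A_j$.

The conditions $(c)$, $(n)$ and $(d)$ make sense for any family of subsets of $S$. A family satisfying those in $\Pi$ is a \emph{$\Pi$-family}. Each $N_j(s)$ is a $\Pi$-family.

\begin{lemma}\label{lem.realize}
Let $s\in S$ and $j\geq-1$, and let $\Nn$ be a $\Pi$-family with $\Nn\cap\A_j=N_j(s)$. There is $u\in S$ such that
\begin{itemize}
\item[(i)] for all $\phi$, $u\in[\Delta\phi]$ iff $[\phi]\in\Nn$ or $S\setminus[\phi]\in\Nn$;
\item[(ii)] $u$ and $s$ belong to the same members of $\A_{j+1}$.
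\end{itemize}
\end{lemma}

\begin{proof}
Form a model $\U'$ on $S'=S\cup\{w\}$, where $w$ is a new state that satisfies the same variables as $s$. Keep the valuation on $S$, and put
$$N'(x)=\{X\subseteq S'\mid X\cap S\in N(x)\}\ \text{ for }x\in S,\qquad N'(w)=\{X\subseteq S'\mid X\cap S\in\Nn\}.$$
The map $X\mapsto X\cap S$ is a Boolean homomorphism. Hence $\U'$ is a $\Pi$-model, and an induction gives $\phi^{\U'}\cap S=[\phi]$ for all $\phi$. So $\Delta\phi$ is true at $w$ iff $[\phi]\in\Nn$ or $S\setminus[\phi]\in\Nn$. By Fact~\ref{fact.U}, some $u\in S$ satisfies in $\U$ the same formulas as $w$ does in $\U'$. This gives (i).

By (i) and $\Nn\cap\A_j=N_j(s)$, the states $u$ and $s$ agree on $\Delta\phi$ whenever $\phi$ has depth at most $j$. They also agree on variables. Every formula of depth at most $j+1$ is a Boolean combination of formulas of these two kinds, which gives (ii).
\end{proof}

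Call $Q\subseteq S$ \emph{$j$-dense} if it meets every nonempty member of $\A_j$. A $(j+1)$-dense set is $j$-dense, and the only $j$-dense member of $\A_j$ is $S$. Put
$$N_j(s;Q)=N_j(s)\cup\{Q\}\cup\{Y\cap Q\mid Y\in N_j(s)\}.$$

\begin{lemma}\label{lem.dense}
Let $j\geq-1$.
\begin{itemize}
\item[(i)] If $[\phi]\notin\A_j$, then $[\nabla\phi]$ is $(j+1)$-dense.
\item[(ii)] If $Q\neq S$ is $j$-dense and $s\in S$, then $N_j(s;Q)$ is a $\Pi$-family and $N_j(s;Q)\cap\A_j=N_j(s)$.
\item[(iii)] If $[\phi]\neq S$ is $j$-dense, then both $[\Delta\phi]$ and $[\nabla\phi]$ are $(j+1)$-dense.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s\in A\in\A_{j+1}$. Apply Lemma~\ref{lem.realize} with $\Nn=N_j(s)$. Neither $[\phi]$ nor its complement lies in $\A_j$, so the resulting $u$ is in $A\cap[\nabla\phi]$.

(ii) We have $Q\notin\A_j$. Suppose $Y\in N_j(s)$ and $Y\cap Q\in\A_j$. Then $Y\setminus Q$ is a member of $\A_j$ that misses $Q$, so it is empty and $Y\cap Q=Y$. This proves the equation. The family is clearly closed under intersections, and it contains $S$ if $n\in\Pi$. Suppose $d\in\Pi$ and the family contains a complementary pair. The two sets lie both inside or both outside $\A_j$. In the first case they lie in $N_j(s)$, contrary to $(d)$. In the second case both are subsets of $Q$, contrary to $Q\neq S$.

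(iii) Since $[\phi]\notin\A_j$, the claim for $[\nabla\phi]$ follows from (i). Let $s\in A\in\A_{j+1}$. By (ii), Lemma~\ref{lem.realize} applies with $\Nn=N_j(s;[\phi])$. It gives $u\in A\cap[\Delta\phi]$.
\end{proof}

The next lemma is the sense in which $\Delta\Delta\theta$ behaves like a fresh variable.

\begin{lemma}\label{lem.generic}
If $j\geq0$ and $[\theta]\in\A_j\setminus\A_{j-1}$, then $[\Delta\Delta\theta]$ and its complement are both $j$-dense.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.dense}(i), $[\nabla\theta]$ is $j$-dense. A model with one state $x$, whose only neighborhood is $\{x\}$, is a $\Pi$-model satisfying $\Delta\theta$. Hence $[\nabla\theta]\neq S$. By Lemma~\ref{lem.dense}(iii), $[\Delta\nabla\theta]$ and its complement are $(j+1)$-dense. Finally, $[\Delta\nabla\theta]=[\Delta\Delta\theta]$.
\end{proof}

\begin{lemma}\label{lem.key}
Suppose $\theta\forces\phi$ is valid and $[\phi]\notin\{\emptyset,S\}$. Then $[\phi]\in N(s)$ for every $s\in[\theta]$.
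\end{lemma}

\begin{proof}
Let $X=[\phi]$ and $s\in[\theta]$, and let $j\geq-1$ be least with $[\theta]\in\A_j$. Since $\theta\to\Delta\phi$ is valid, $[\nabla\phi]$ misses the nonempty set $[\theta]\in\A_{j+1}$. So $X\in\A_j$ by Lemma~\ref{lem.dense}(i). In particular, $j\geq0$.

Put $\eta=\Delta\Delta\theta$ and $Q=[\eta]$. By Lemma~\ref{lem.generic}, both $Q$ and $S\setminus Q$ are $j$-dense, and so $Q\neq S$. By Lemma~\ref{lem.dense}(ii), Lemma~\ref{lem.realize} applies with $\Nn=N_j(s;Q)$. The resulting state $u$ satisfies $\theta$ and $\Delta\eta$. As $\theta\to\boxdot_\eta\phi$ is valid, $u$ satisfies $\Delta(\phi\land\eta)$ or $\Delta(\phi\land\neg\eta)$. Hence $\Nn$ contains $X\cap Q$, or $X\setminus Q$, or the complement of one of these.

For $Y,Z\in\A_j$, write $(Y,Z)$ for the set $(Y\cap Q)\cup(Z\setminus Q)$. This set determines $Y$ and $Z$. Indeed, if $(Y,Z)=(Y',Z')$, then the symmetric difference of $Y$ and $Y'$ misses $Q$, and that of $Z$ and $Z'$ misses $S\setminus Q$. Both are empty by density.

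In this notation, $\Nn$ contains one of
$$(X,\emptyset),\qquad(\emptyset,X),\qquad(S\setminus X,S),\qquad(S,S\setminus X).$$
The members of $\Nn$ are $(S,\emptyset)$ and the sets $(Y,Y)$ and $(Y,\emptyset)$ with $Y\in N_j(s)$. In each of them, the second coordinate is empty or equal to the first. Since $X\notin\{\emptyset,S\}$, this excludes the last three sets displayed. So $(X,\emptyset)\in\Nn$, and $X\neq S$ gives $X\in N_j(s)\subseteq N(s)$.
\end{proof}

\begin{theorem}\label{thm.sound}
$\HH_\Pi$ is sound for $\F_\Pi$.
\end{theorem}

\begin{proof}
The axiom $\Delta$W is valid by Prop.~\ref{prop.valid}(ii), and $\Delta$N is valid if $n\in\Pi$. Call $\alpha$ \emph{trivial} if $[\alpha]\in\{\emptyset,S\}$. We first observe:
\begin{equation}\label{eq.all}
\text{if }\theta\forces\alpha\text{ is valid, then so is }\theta\to\boxdot_\chi\alpha\text{ for every }\chi.
\end{equation}
For trivial $\alpha$ this holds because $\boxdot_\chi\alpha$ is equivalent to $\Delta\alpha$, whatever $\chi$ is. Otherwise it follows from Lemma~\ref{lem.key} and Prop.~\ref{prop.valid}(i).

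Now take an instance of one of the three rules with valid premises. We may assume that $[\theta]\neq\emptyset$, since otherwise the conclusion is valid.

\emph{Rule RC.} If $\phi$ or $\psi$ is trivial, then $\phi\land\psi$ is equivalent to $\phi$ or to $\psi$, and \eqref{eq.all} applies. Otherwise, Lemma~\ref{lem.key} and $(c)$ give $[\phi\land\psi]\in N(s)$ for all $s\in[\theta]$. The conclusion is then valid by Prop.~\ref{prop.valid}(i).

\emph{Rule RD, for $\Pi=cd$.} If $\phi$ were not trivial, Lemma~\ref{lem.key} would put both $[\phi]$ and $[\neg\phi]$ into $N(s)$ for $s\in[\theta]$, contrary to $(d)$. So $[\phi]=\emptyset$ or $[\neg\phi]=\emptyset$. The conclusion follows, because $\mathrm{O}_\chi\alpha$ is valid whenever $[\alpha]=\emptyset$.

\emph{Rule RP, for $\Pi=cnd$.} As before, it suffices to show that one of the disjoint sets $[\phi]$ and $[\psi\land\neg\phi]$ is empty. If neither is empty, then neither is $S$. By Lemma~\ref{lem.key}, both then lie in $N(s)$ for $s\in[\theta]$. So $\emptyset\in N(s)$ by $(c)$, contrary to $(n)$ and $(d)$.
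\end{proof}

\subsection{Completeness}

From now on, provability and consistency refer to $\HH_\Pi$, which is consistent by Thm.~\ref{thm.sound}. Every instance of RC, RD or RP has the form
$$\dfrac{\theta\forces\alpha\qquad\theta\forces\beta}{\theta\to\gamma}.$$
We call $(\alpha,\beta,\gamma)$ a \emph{rule triple} if it arises in this way from one of these rules that belongs to $\HH_\Pi$. For a rule triple, the displayed inference is available with every formula $\theta$. As in completeness proofs for Gabbay-style rules~\cite{Gabbay81,Venema93}, we use only those maximal consistent sets that contain suitable witnesses.

\begin{definition}
A maximal consistent set $s$ is \emph{witnessed} if, for every rule triple $(\alpha,\beta,\gamma)$,
$$\big(\boxdot_\eta\alpha\in s\text{ and }\boxdot_\eta\beta\in s\text{ for all }\eta\big)\quad\text{implies}\quad\gamma\in s.$$
Let $W$ be the set of witnessed maximal consistent sets.
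\end{definition}

\begin{lemma}\label{lem.full}
$W$ is full.
\end{lemma}

\begin{proof}
Let $\theta_0$ be consistent, and list the rule triples as $(\alpha_i,\beta_i,\gamma_i)$ for $i\geq0$. Suppose a consistent $\theta_i$ has been defined. If $\vdash\theta_i\to\gamma_i$, let $\theta_{i+1}=\theta_i$. Otherwise, by the rule, one of $\theta_i\forces\alpha_i$ and $\theta_i\forces\beta_i$ is not a theorem. With $\eta=\Delta\Delta\theta_i$, the formula
$$\theta_{i+1}=\theta_i\land\neg\big((\boxdot_\eta\alpha_i)\land(\boxdot_\eta\beta_i)\big)$$
is then consistent. Each $\theta_{i+1}$ implies $\theta_i$, so some maximal consistent set contains all the $\theta_i$. It is witnessed by construction.
\end{proof}

Proof sets are now taken relative to $W$. For $s\in W$, define
$$N^\Pi(s)=\{|\phi|\mid\boxdot_\psi\phi\in s\text{ for every }\psi\}.$$
By Lemma~\ref{lem.full}, the defining condition depends only on $|\phi|$.

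\begin{lemma}\label{lem.canonical}
$N^\Pi$ satisfies $(*)$ and has $(c)$. If $n\in\Pi$, it also has $(n)$.
\end{lemma}

\begin{proof}
If $|\phi|$ or $|\neg\phi|$ is in $N^\Pi(s)$, then $\Delta\phi\in s$, by the first conjunct of $\boxdot$ and $\Delta$Equ. If neither is, then $\boxdot_\psi\phi\notin s$ and $\boxdot_\chi\neg\phi\notin s$ for some $\psi$ and $\chi$. So $\Delta\phi\notin s$ by $\Delta$W. This proves $(*)$.

Let $|\phi|,|\psi|\in N^\Pi(s)$. For every $\chi$, the rule RC gives the rule triple $(\phi,\psi,\boxdot_\chi(\phi\land\psi))$. As $s$ is witnessed, $\boxdot_\chi(\phi\land\psi)\in s$ for every $\chi$. Thus $|\phi|\cap|\psi|\in N^\Pi(s)$.

Finally, $\boxdot_\psi\top$ is provably equivalent to $\Delta\top$. So $\Delta$N gives $W\in N^\Pi(s)$.
\end{proof}

The function $N^\Pi$ need not have $(d)$, since $N^\Pi(s)$ contains both $\emptyset$ and $W$ whenever $\Delta\top\in s$. The rules RD and RP allow us to remove the unwanted neighborhoods.

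\begin{lemma}\label{lem.prune}
If $d\in\Pi$, there is a neighborhood function $N'$ on $W$ that satisfies $(*)$ and has all properties in $\Pi$.
\end{lemma}

\begin{proof}
Fix $s\in W$. Let $\mathcal{B}$ be the Boolean algebra of proof sets, and put $D=\{|\phi|\mid\Delta\phi\in s\}$ and $\Nn=N^\Pi(s)$. The set $D$ is closed under complements, and
$$\Nn=\{X\in D\mid\text{for all }Y\in D,\ X\cap Y\in D\text{ or }X\setminus Y\in D\}.$$
In particular, if $\emptyset$ or $W$ is in $D$, then both are in $\Nn$. Define
$$I=\{X\in\mathcal{B}\mid\text{for all }Y\in\mathcal{B},\ Y\in D\text{ iff }Y\setminus X\in D\}.$$
Thus $|\phi|\in I$ iff $\mathrm{O}_\chi\phi\in s$ for every $\chi$.

The set $I$ is an ideal of $\mathcal{B}$. It clearly contains $\emptyset$ and is closed under binary unions. If $X'\subseteq X\in I$ and $X',Y\in\mathcal{B}$, then $(Y\setminus X')\setminus X=Y\setminus X$. So $Y\setminus X'\in D$ iff $Y\setminus X\in D$ iff $Y\in D$, and hence $X'\in I$.

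Write $X\approx Y$ if the symmetric difference $Z$ of $X$ and $Y$ is in $I$. This is a congruence on $\mathcal{B}$. If $X\approx Y$, then $X\setminus Z=Y\setminus Z$ shows that $X\in D$ iff $Y\in D$. By the description of $\Nn$ above, we then also have $X\in\Nn$ iff $Y\in\Nn$.

Suppose first that $W\in I$. Then all proof sets are congruent, so $D$ is $\emptyset$ or $\mathcal{B}$, and it is $\mathcal{B}$ if $n\in\Pi$. The family $N'(s)=\{X\in D\mid s\in X\}$ is as required.

Suppose now that $W\notin I$, so that $\emptyset\not\approx W$. Put
$$N'(s)=\begin{cases}\{X\in\Nn\mid X\not\approx W\}&\text{if }\Pi=cd,\\ \{X\in\Nn\mid X\not\approx\emptyset\}&\text{if }\Pi=cnd.\end{cases}$$
If $X\in\Nn\setminus N'(s)$, then $X$ is congruent to one of $\emptyset$ and $W$, so both of these are in $\Nn$. The complement of $X$ is congruent to the other one, and therefore lies in $N'(s)$. Hence $(*)$ is preserved.

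\emph{Case $\Pi=cd$.} Closure under intersections holds because $X\cap Y\approx W$ implies $X\approx W$. Suppose $|\phi|,|\neg\phi|\in\Nn$. As $s$ is witnessed, RD gives $\mathrm{O}_\chi\phi\vee\mathrm{O}_\xi\neg\phi\in s$ for all $\chi$ and $\xi$. So either $\mathrm{O}_\chi\phi\in s$ for all $\chi$, or $\mathrm{O}_\xi\neg\phi\in s$ for all $\xi$. Thus one of $|\phi|$ and $|\neg\phi|$ is in $I$. The other is congruent to $W$ and is not in $N'(s)$. This proves $(d)$.

\emph{Case $\Pi=cnd$.} We have $W\in N'(s)$ by Lemma~\ref{lem.canonical}. Let $X=|\phi|$ and $Y=|\psi|$ be in $N'(s)$. Then $X\cap Y\in\Nn$. Suppose that $X\cap Y\in I$. Then $Y\setminus X\approx Y$, so $|\psi\land\neg\phi|=Y\setminus X\in\Nn$. Arguing as in the previous case, with RP in place of RD, we get $X\in I$ or $Y\setminus X\in I$. Hence $X\approx\emptyset$ or $Y\approx\emptyset$, a contradiction. This proves $(c)$. Property $(d)$ follows from $(c)$, because $\emptyset\notin N'(s)$.
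\end{proof}

\begin{theorem}\label{thm.complete}
$\HH_\Pi$ is strongly complete for $\F_\Pi$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem.canonical} and~\ref{lem.prune}, some neighborhood function on $W$ satisfies $(*)$ and has all properties in $\Pi$. By Lemmas~\ref{lem.truth} and~\ref{lem.full}, every consistent formula is therefore satisfiable. So every consistent set is finitely satisfiable, and by Fact~\ref{fact.U} it is true at a state of the $\Pi$-model $\U$.
\end{proof}

Thms.~\ref{thm.sound} and~\ref{thm.complete} give Thm.~\ref{thm.main}(iii), and the main theorem is proved.

\section{Reflection: what do the premises of RC express?}\label{sec.reflection}

Kuhn~\cite{Kuhn95} treats $\phi$ as necessary at a maximal consistent set $s$ when $\Delta(\phi\vee\psi)\in s$ for all $\psi$, and Fan~\cite{Fan19} uses the same test for monotone frames. The test relies on closure under supersets, and it fails for the exceptional classes. For example, let $S=\{1,2,3,4\}$ and $N(s)=\{\{1,2\},S\}$ for all $s$. This is a $cnd$-frame in which $\{1,2\}$ is noncontingent. Yet both $\{1,2\}$ and its complement have contingent supersets, namely $\{1,2,3\}$ and $\{1,3,4\}$.

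Our test uses intersections instead. Lemma~\ref{lem.key} shows that, under a hypothesis $\theta$, one instance of it is as strong as necessity itself.

\begin{proposition}\label{prop.meaning}
Let $\Pi$ be exceptional, and let $\theta$ and $\phi$ be $\Delta$-formulas such that neither $\phi$ nor $\neg\phi$ is valid on $\F_\Pi$. The following are equivalent.
\begin{itemize}
\item[(1)] $\F_\Pi\vDash\theta\to\Box\phi$.
\item[(2)] $\F_\Pi\vDash\theta\to\boxdot_\psi\phi$ for every $\psi$.
\item[(3)] $\F_\Pi\vDash\theta\forces\phi$.
\end{itemize}
\end{proposition}

\begin{proof}
Prop.~\ref{prop.valid}(i) shows that (1) implies (2), and (3) is an instance of (2). Assume (3). By Lemma~\ref{lem.key}, $\theta\to\Box\phi$ is globally true in $\U$. Since $\U$ is a canonical model of a $\Box$-logic that is sound for $\F_\Pi$, we obtain (1).
\end{proof}

The restriction on $\phi$ is needed: $\Delta\top\forces\neg\top$ is valid, while $\Delta\top\to\Box\neg\top$ is not. Apart from such cases, RC expresses the inference from $\theta\to\Box\phi$ and $\theta\to\Box\psi$ to $\theta\to\Box(\phi\land\psi)$.

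This should be compared with the almost-definability schema of~\cite{FWvD15}, which defines $\Box$ at each state of a Kripke model where some formula is contingent. Prop.~\ref{prop.meaning} is an equivalence between validities, and it gives no definition of $\Box$ within a single model. This is why parts (ii) and (iii) of Thm.~\ref{thm.main} are compatible. Together they show that RC is sound, but not model-sound, for $\F_c$.

\section{Concluding Discussions}\label{sec.concl}

All sixteen logics in Fan's family now have finite, sound and strongly complete systems, and so do those obtained by adding $(d)$ and $(t)$. Exactly four of the $64$ combinations need rules beyond modus ponens and RE$\Delta$ in a finite system. For $\mathbf{EC}^\Delta$ and $\mathbf{ECN}^\Delta$, Thm.~\ref{thm.infinite} also provides infinite standard systems, and their axioms $\Delta\text{C}_k$ form a strict hierarchy.

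We have not axiomatized classes defined by iterative conditions. By Remark~\ref{rem.45}, adding $(4)$ or $(5)$ to an exceptional combination still leaves no finite standard system. Whether additional rules give finite systems there is open. Our soundness proof replaces the neighborhoods of one state by an arbitrary $\Pi$-family, and iterative conditions do not allow this freely. It would also be interesting to know for which other logics a fresh variable in a rule can be replaced by a formula built from the hypothesis, as in Lemma~\ref{lem.generic}.

\end{document}
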